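# False Discovery Rate Control for Ising Models: Exact Knockoffs Are Cryptographically Hard, but Finite Sample Control Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structure learning of Ising models with finite sample false discovery rate (FDR) control. For Gaussian graphical models, Li and Maathuis obtained such control from node-wise knockoffs, and they suggested an extension to discrete models. We show that, under the learning with errors assumption, every polynomial time extension based on exact fixed-X or model-X knockoffs is powerless. This holds for all bounded degree models with bounded parameters and all polynomial sample sizes. The obstruction extends to classical exact inference: in logistic regression with random binary covariates, no polynomial time test that is unbiased, similar or conditionally valid has power noticeably above its level. We then propose a polynomial time method that replaces exactness by a certified bound on the error of each node-wise regression. It controls the directional FDR for every Ising model and every sample size. For models of bounded width on $p$ nodes, it detects all edges of strength at least a constant times $\sqrt{\log p/n}$ once $n\gtrsim p\log p$. This edge strength is optimal up to a constant, and this sample size is optimal up to logarithmic factors.

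## 1 Introduction

Ising models describe the dependence among binary variables, such as neuronal spikes, mutations or symptoms. A random vector $X\in\{\pm1\}^p$ follows an Ising model if
$$P(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i b_ix_i\Big),$$
where $J$ is symmetric with zero diagonal. Its graph has edge set $E=\{(i,j):J_{ij}\ne0\}$, and its *width* is $\max_i(|b_i|+\sum_j|J_{ij}|)$. We write $NE_i$ for the neighborhood of node $i$, and $m=p(p-1)/2$.

Given $n$ i.i.d. observations, we want an estimate $\widehat E$ such that
$$\mathrm{FDR}=\mathbb E\bigg[\frac{|\widehat E\setminus E|}{|\widehat E|\vee1}\bigg]\le q\qquad\text{for every }(J,b).\tag{1}$$

Most work on Ising structure learning restricts the parameters. With known bounds on the width and the smallest edge weight, $O(\log p)$ observations suffice to recover the graph in polynomial time (Klivans and Meka, 2017; Wu et al., 2019). Debiased estimators give asymptotic FDR control for sparse models (e.g., Liang et al., 2024). Neither approach gives (1). Universal inference (Wasserman et al., 2020) does, but its log likelihood ratio loses a term of order $p$ to the nuisance parameters. This corresponds to edges of strength $\sqrt{p/n}$.

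In the Gaussian case, finite sample control comes from exact null distributions. Li and Maathuis (2021) apply the fixed-X knockoffs of Barber and Candès (2015) at each node and then choose thresholds globally. Fithian and Lei (2022) calibrate each test conditionally on a sufficient statistic. Li and Maathuis suggested treating discrete models through conditional model-X knockoffs (Candès et al., 2018; Huang and Janson, 2020). The discrete construction of Huang and Janson assumes a known graph, but the principle does not need one. Exact conditional inference for binary responses is classical (Cox, 1970), and much work has gone into computing it (Besag and Clifford, 1989; Mehta and Patel, 1995; Diaconis and Sturmfels, 1998).

Our first contribution shows that this route is closed to efficient algorithms, assuming the hardness of learning with errors (LWE; Regev, 2009). Earlier hardness results concern particular tools or specially constructed models. They cover Markov bases (De Loera and Onn, 2006), estimation from sufficient statistics (Montanari, 2015), knockoff sampling from a density oracle (Bates et al., 2021), and learning to sample (Risteski and Vuong, 2026). Our results apply to every algorithm with the stated exactness property, on typical data from models as simple as a chain. The proof hides an encryption of the tested covariate inside the other covariates. This use of additively homomorphic encryption is borrowed from lossy trapdoor functions (Peikert and Waters, 2008) and somewhere statistically binding hashing (Hubáček and Wichs, 2015).

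Our second contribution is a polynomial time method that achieves (1) without exact null distributions. Its edge statistic is a binary analogue of that of Liu (2013). We bound the bias of this statistic from the data, by estimating a prediction error as in the construction of honest confidence sets (Robins and van der Vaart, 2006; Nickl and van de Geer, 2013). The new step is a convex program that makes the bound valid for all designs and coefficients. To our knowledge, this is the first polynomial time method that satisfies (1) and reaches the optimal edge strength with a nearly linear sample size.

Section 2 reviews node-wise inference and LWE. Section 3 contains the hardness results. Section 4 introduces the new method, and Section 5 studies its power. Section 6 discusses limitations. All proofs are in the supplementary material.

## 2 Recap: Exact node-wise inference and learning with errors

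Let $\mathbf X\in\{\pm1\}^{n\times p}$ be the data matrix. Write $\mathbf X^{(i)}$ for its $i$th column and $\mathbf X^{(-i)}$ for the remaining columns. Given the design $\mathbf X^{(-i)}$, the response $y=\mathbf X^{(i)}$ follows the logistic model
$$P_\beta(y)\propto\exp\Big(\beta_0\,y^T\mathbf 1+\sum_{l\ne i}\beta_l\,y^T\mathbf X^{(l)}\Big),\qquad y\in\{\pm1\}^n,\tag{2}$$
with $\beta_0=b_i$ and $\beta_l=J_{il}$. A random vector has the *sign-flip property* on an index set if its law is unchanged by flipping the signs of any coordinates in that set.

**Definition 2.1 (Fixed-X feature statistics).** A randomized function $W^{(i)}=(W^{(i)}_l)_{l\ne i}$ of the data is a vector of *fixed-X feature statistics* if, for every design and every $\beta$ in (2), it has the sign-flip property on $\{l:\beta_l=0\}$.

We do not require that $W^{(i)}$ be built from a knockoff matrix. An algorithm may also return $W^{(i)}=0$ on any designs that it cannot handle.

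The filter of Li and Maathuis (2021) uses these statistics as follows. Let $V_i^\pm(T)=|\{l:\pm W_l^{(i)}\ge T\}|$. The filter chooses thresholds $T_i>0$ and combines the neighborhoods $\{l:W^{(i)}_l\ge T_i\}$ by the AND rule ($\kappa=2$) or the OR rule ($\kappa=1$). A nonempty output must satisfy
$$\frac{a+V_i^-(T_i)}{|\widehat E|}\le\frac{\kappa q}{c_ap}\qquad\text{for all }i.\tag{3}$$
The constants $a,c_a>0$ are chosen so that
$$\rho_i:=\sup_{T>0}\frac{V_i^+(T)}{a+V_i^-(T)}\quad\text{satisfies}\quad\mathbb E\rho_i\le c_a\tag{4}$$
whenever $W^{(i)}$ has the sign-flip property on all coordinates. One choice is $(a,c_a)=(1,1.93)$ (Katsevich and Sabatti, 2019).

**Definition 2.2 (Parameter-free model-X knockoffs).** A randomized function $\widetilde{\mathbf X}^{(-i)}$ of $\mathbf X^{(-i)}$ is a *parameter-free knockoff matrix* if swapping any column with its knockoff preserves the joint law of the two matrices, whenever the rows of $\mathbf X^{(-i)}$ are i.i.d. from an Ising model with at most one nonzero parameter.

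Any construction that is exact for Ising models with an unknown graph satisfies this weak requirement.

For the third notion, fix $j\ne i$. A *fiber* is a set of responses that share the values of $y^T\mathbf 1$ and of $y^T\mathbf X^{(l)}$ for all $l\ne i,j$. When $\beta_j=0$, the response is conditionally uniform on its fiber.

**Definition 2.3 (Conditional level).** A randomized statistic $\phi\in[0,1]$ has *conditional level* $\alpha$ for $(i,j)$ if, for every design and every fiber, $\mathbb E\phi\le\alpha$ when $y$ is uniform on that fiber.

This includes exact logistic regression and the Monte Carlo tests of Besag and Clifford (1989) run on fibers. It includes every *similar* test, meaning a test whose rejection probability equals $\alpha$ for every design whenever $\beta_j=0$. The reason is completeness: distinct exponential functions of $\beta$ are linearly independent. It also includes every *unbiased* test, since unbiased tests are similar by continuity.

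A sequence is *negligible* if it decays faster than every inverse polynomial. Two sequences of random objects are *indistinguishable* if, for every sequence of polynomial size circuits, their acceptance probabilities differ by a negligible amount.

**Assumption LWE.** Let $k\to\infty$, let $n\le k^{O(1)}$, and let $Q$ be a power of two with $k\le Q\le k^{O(1)}$. Let $s,A_1,\dots,A_n$ be uniform on $\mathbb Z_Q^k$, and let $e_1,\dots,e_n$ be $\mathcal N(0,k)$ variables rounded to integers, all independent. Then $(A_t,\langle A_t,s\rangle+e_t\bmod Q)_{t\le n}$ is indistinguishable from a uniform element of $(\mathbb Z_Q^{k+1})^n$.

This is a standard assumption in cryptography. It follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009; Peikert et al., 2017).

## 3 Exact node-wise inference is computationally hard

Fix constants $w$ and $C$. In Sections 3.1 and 3.2, the rows of $\mathbf X$ come from any sequence of Ising models with width at most $w$ and maximum degree at most $p^{1/3}$. We let $p\to\infty$ with $n\le p^C$.

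Algorithms may be randomized, and they may receive advice of polynomial length about the true model. They must halt with probability one on every input, but may take arbitrarily long. We write $\mathcal H$ for the event that the algorithm halts within $p^C$ steps, and $\mathrm{negl}(p)$ for a negligible sequence.

### 3.1 Designs on which conditioning removes all information

A conditional test needs $y^T\mathbf X^{(j)}$ to vary within fibers. The next lemma shows that an efficient algorithm cannot rule out that this statistic is constant on every fiber.

**Lemma 3.1 (Binding designs).** *Suppose that Assumption LWE holds. For any nodes $i\ne j$ and any row $t_0$, there are a set $I$ of nodes, disjoint from $\{i,j\}\cup NE_i$, and a random matrix $\mathbf X_*\in\{\pm1\}^{n\times p}$ with the following properties.*

1. *$\mathbf X_*$ is indistinguishable from $\mathbf X$.*
2. *Given $\mathbf X_*^{(-i)}$, the column $\mathbf X_*^{(i)}$ follows (2) with the true coefficients.*
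3. *With probability $1-\mathrm{negl}(p)$, the design is binding in the following sense. If $u\in\{-1,0,1\}^n$ is orthogonal to $\mathbf 1$ and to the columns in $I$, then $u$ is orthogonal to the columns in $NE_i\cup\{j\}$, and $u_{t_0}=0$.*

### 3.2 Hardness of knockoffs and of exact tests

**Theorem 1 (Efficient knockoffs are powerless).** *Suppose that Assumption LWE holds.*

*(a) If an algorithm computes fixed-X feature statistics for all nodes and applies the filter (3), then*
$$\mathbb P(\widehat E\ne\emptyset,\ \mathcal H)\le q+\mathrm{negl}(p).$$

*(b) If an algorithm computes a parameter-free knockoff matrix, then*
$$\mathbb P(\widetilde{\mathbf X}^{(-i)}\ne\mathbf X^{(-i)},\ \mathcal H)\le\mathrm{negl}(p).$$

In (a), the filter does no better than a procedure that ignores the data and reports edges with probability $q$. In (b), the knockoffs equal the original variables, so all antisymmetric feature statistics vanish.

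**Theorem 2 (Efficient exact tests are powerless).** *Suppose that Assumption LWE holds, and that an algorithm computes a statistic $\phi$ of conditional level $\alpha$ for $(i,j)$. Then*
$$\mathbb E[\phi\,1_{\mathcal H}]\le\alpha+\mathrm{negl}(p),$$
*whether or not $(i,j)$ is an edge. The same bound holds if the design is uniform on $\{\pm1\}^{n\times(p-1)}$ and the response follows (2), for any $\beta$ with $\|\beta\|_\infty\le p^C$.*

Theorem 2 also covers conditional calibration (Fithian and Lei, 2022) with node-wise fibers. That approach ensures that $1\{(i,j)\in\widehat E\}/(|\widehat E|\vee1)$ has conditional level $q/m$ for each pair. Summing over pairs again gives $\mathbb P(\widehat E\ne\emptyset,\mathcal H)\le q+\mathrm{negl}(p)$.

### 3.3 Exact tests with unlimited computation

The obstruction is computational. Let $y'$ be uniform on the fiber of $y$, and consider the classical one-sided p-value
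$$\pi=\mathbb P\big(y'^T\mathbf X^{(j)}\ge y^T\mathbf X^{(j)}\mid\mathbf X\big).$$

**Proposition 1 (Power of the conditional test).** *Suppose that $\{i,j\}$ is a connected component of the graph, with $J_{ij}=\theta>0$ and $b_i=b_j=0$. Then*
$$\mathbb E\pi\le(n+1)^pe^{-n/8}+e^{-n\tanh^2(\theta)/8}.$$

By Markov's inequality, this edge survives a Bonferroni correction with probability tending to one if $n\ge Kp\log p$ and $\theta\ge K\sqrt{\log p/n}$, for a large constant $K$. In contrast, efficient exact tests fail even when $\theta=1$ and $n=p^{100}$.

## 4 Certified residual filter

From now on the Ising model is arbitrary, and no computational assumption is made. We take $n=2N$ and split the data into halves $\mathbf X_1$ and $\mathbf X_2$.

### 4.1 Motivation

Let $\mu_i(x)=\tanh(b_i+\sum_jJ_{ij}x_j)$ be the conditional mean of node $i$. Fix a tuning parameter $\lambda>0$. From $\mathbf X_1$ we fit
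$$\hat\mu_i(x)=\tanh\big(\hat\beta_i^T(1,x_{-i})\big),\qquad\|\hat\beta_i\|_1\le\lambda.$$
In the next two subsections, expectations are conditional on $\mathbf X_1$. Define
$$r_i=x_i-\mu_i,\qquad R_i=x_i-\hat\mu_i,\qquad\Delta_i=\mu_i-\hat\mu_i,\qquad\mathcal E_i=\mathbb E\Delta_i^2.$$
For a function $f$, let $\partial_jf=(f|_{x_j=1}-f|_{x_j=-1})/2$. Our edge statistic is the average $\bar U_{ij}$, over the rows of $\mathbf X_2$, of
$$U_{ij}=R_iR_j+(\partial_i\hat\mu_j)R_i^2+(\partial_j\hat\mu_i)R_j^2.$$
Note that $|U_{ij}|\le12$.

**Lemma 4.1 (Second order bias).** *Let $\Psi_{ij}=-\mathbb E[r_ir_j]$ for $i\ne j$. Then $\Psi_{ij}$ has the same sign as $J_{ij}$, $|\Psi_{ij}|\le|J_{ij}|$, and*
$$|\mathbb EU_{ij}-\Psi_{ij}|\le\tfrac32(\mathcal E_i+\mathcal E_j).$$
*If the width is at most $\lambda$, then also $|\Psi_{ij}|\ge|J_{ij}|\operatorname{sech}^4\lambda$.*

It therefore suffices to find one upper confidence bound for $\mathcal E_i$ per node, with accuracy of order $N^{-1/2}$.

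### 4.2 Node-wise construction of certificates

Fix a node $i$. Let $D=[\mathbf 1,\mathbf X_2^{(-i)}]$, let $\Pi$ be the orthogonal projection onto its column space, and let $h=\max_t\Pi_{tt}$. Write $\mu,\hat\mu,R,\Delta\in\mathbb R^N$ for the values of $\mu_i,\hat\mu_i,R_i,\Delta_i$ on the rows of $\mathbf X_2$.

Up to a small diagonal term, $\|\Pi\Delta\|^2$ is estimated by
$$V=\sum_{t\ne t'}\Pi_{tt'}R_tR_{t'}.$$
However, we need to bound $\|\Delta\|^2$. This can be much larger, because $\tanh$ saturates and the true coefficients are unrestricted. We close the gap with a convex quadratic program. Set
$$\tau=\log\frac{4p^2(N+1)}q,\qquad\omega=\sqrt{2h\tau},\qquad\gamma=1-(\tanh\lambda+2\omega)^2-h,$$
$$G=\min\big\{\|g\|^2:\ D^Tg=0,\ \ \|\hat\mu+\Pi R+g\|_\infty\le\tanh\lambda+\omega\big\}.\tag{5}$$
The certificate is
$$\widehat{\mathcal E}_i=\frac4{N\gamma}\Big(V_++G+2\sqrt{p\tau}+\frac{8\tau}\gamma\Big).\tag{6}$$
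We set $\widehat{\mathcal E}_i=\infty$ if $\gamma\le0$ or if (5) is infeasible.

**Lemma 4.2 (Validity of the certificate).** *For every Ising model, $\mathbb P(\mathcal E_i>\widehat{\mathcal E}_i)\le q/(2p^2)$.*

### 4.3 Finite sample graph-wise FDR control guarantee

> **Algorithm 1: Certified residual filter**
>
> **Input:** data $\mathbf X$, level $q\in(0,1)$, tuning parameter $\lambda>0$.
>
> **Output:** an edge set $\widehat E$, with a sign for each edge.
>
> **Step 1.** For each node, compute $\hat\beta_i$ by maximizing the likelihood (2) on $\mathbf X_1$ subject to $\|\beta\|_1\le\lambda$.
>
> **Step 2.** For each node, compute the certificate (6) on $\mathbf X_2$.
>
> **Step 3.** For each pair, compute
> $$\pi_{ij}=1\wedge2\exp\Big(-\frac N{288}\big(|\bar U_{ij}|-\tfrac32\widehat{\mathcal E}_i-\tfrac32\widehat{\mathcal E}_j\big)_+^2\Big).$$
>
> **Step 4.** Obtain $\widehat E$ by applying the procedure of Benjamini and Yekutieli (2001) at level $q/2$. Give each selected edge the sign of $\bar U_{ij}$.

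The algorithm requires $2p$ convex programs and some linear algebra, so it runs in polynomial time.

**Theorem 3 (Finite sample directional FDR control).** *For every Ising model and all $N$, $p$ and $\lambda$, Algorithm 1 satisfies*
$$\mathbb E\bigg[\frac{|\{(i,j)\in\widehat E:\bar U_{ij}J_{ij}\le0\}|}{|\widehat E|\vee1}\bigg]\le q.$$
*In particular, (1) holds.*

A poor choice of $\lambda$ can reduce the power, but it cannot invalidate the procedure.

## 5 Power and optimality

**Theorem 4 (Power of the certified residual filter).** *For every $\lambda$, there is a constant $K$ such that the following holds. Suppose that the width is at most $\lambda$ and that $n\ge Kp\log(p/q)$. Then, with probability at least $1-4/p$, Algorithm 1 selects with the correct sign every edge for which*
$$|J_{ij}|\ge K\sqrt{\frac{\log(p/q)}n}.$$

The theorem needs no bound on the degree and no high temperature condition. In particular, it covers all the Ising models of Theorem 1, with $\lambda=w$.

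**Theorem 5 (Limits of finite sample FDR control).** *Let $p\to\infty$, and consider any procedure that satisfies (1), efficient or not.*

*(a) Suppose that $b=0$ and that there is a single edge of weight $\theta$, placed uniformly at random. If $n\theta^2\le\log p$, then $\mathbb P(\widehat E\ne\emptyset)\le q+o(1)$.*

*(b) Fix $\theta>0$. Suppose that $b=0$, that all edges have weight $\theta$, and that they form an arbitrary graph on the first $\lfloor p/2\rfloor$ nodes. There is a universal constant $c>0$ such that $n\le cp/\log p$ implies $\mathbb P(\widehat E\ne\emptyset)\le2q+o(1)$.*

Part (a) is a standard second moment bound (compare Santhanam and Wainwright, 2012). It shows that the edge strength in Theorem 4 is optimal up to a constant.

Part (b) shows that a nearly linear sample size is the price of validity over all Ising models, even when the true graph is a chain. Its proof hides a direction of small variance, an idea that Eldan (2011) used for Gaussian precision matrices.

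## 6 Discussion

In Gaussian models, exact null distributions are a convenient route to finite sample guarantees. For binary data, the two goals separate. Exact node-wise inference is as hard as breaking LWE, whereas finite sample FDR control is available in polynomial time at the optimal rate.

There are several limitations. Theorems 1 and 2 depend on Assumption LWE and concern Definitions 2.1–2.3. They do not cover procedures that condition only on the sufficient statistics of the whole Ising model, and we do not know whether such procedures can be both exact and efficient. The constants in Algorithm 1 were chosen for simple proofs and are conservative, and we have not studied its numerical performance.

A factor of $\log^2p$ separates the sample sizes in Theorems 4 and 5. It also remains open to reach the optimal edge strength at nearly linear sample size for models whose width grows with $p$.

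---

# SUPPLEMENTARY MATERIAL

Standard concentration inequalities are used in the forms given by Boucheron et al. (2013).

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $k=\lceil p^{1/4}\rceil$ and $L=\lceil\log^2p\rceil$. Let $Q=2^\ell$ be the smallest power of two that is at least $4n^2k$. Both $n$ and $Q$ are polynomial in $k$.

Call the columns in $NE_i\cup\{j\}$ and the $t_0$th unit vector of $\mathbb R^n$ the *messages*. There are at most $p^{1/3}+2$ of them.

*Blocks.* Remove $\{i,j\}\cup NE_i$ from the graph. For large $p$, the degree bound gives an independent set of at least $p^{2/3}/2$ remaining nodes. Within this set, reserve $k+1$ blocks of $\ell L$ nodes for each message, all disjoint. This is possible because only $O(p^{7/12}\log^3p)$ nodes are needed. Let $I$ be the union of the blocks.

Given the columns outside $I$, the entries in the columns of $I$ are independent. Their means lie in $[-\tanh w,\tanh w]$ and do not depend on column $i$.

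Index the entries of one block in one row as $x_{r,l}$, and define their *value* by
$$H=\sum_{r=0}^{\ell-1}2^r\sum_{l=1}^L\frac{1+x_{r,l}}2\pmod Q.$$
For each nonzero $\xi\in\mathbb Z_Q$, there is an $r<\ell$ with $2^r\xi\equiv Q/2$. Hence, conditionally on the columns outside $I$, the characteristic function of $H$ at $\xi$ has $L$ factors equal to $-\mathbb Ex_{r,l}$. Its modulus is therefore at most $(\tanh w)^L$. Fourier inversion gives
$$\max_v|\mathbb P(H=v)-1/Q|\le(\tanh w)^L=\mathrm{negl}(p).\tag{7}$$

*Construction.* Let $\mathbf X_*$ agree with $\mathbf X$ outside $I$. For each message $z$, draw an independent LWE instance. In row $t$, assign to the $k+1$ blocks of this message the target values
$$\big(A_t,\ \langle A_t,s\rangle+e_t+2nk\,z_t\big)\in\mathbb Z_Q^{k+1}.\tag{8}$$
Draw each block of each row independently from its conditional law, given the columns outside $I$ and given that its value equals its target.

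*Property 1.* Suppose that a circuit distinguishes $\mathbf X_*$ from $\mathbf X$. Fix the columns outside $I$ at a value that maximizes its advantage. Hard-wire these columns into the circuit, together with the conditional means of the other entries to $p$ bits.

By (7), each target has probability at least $1/(2Q)$ for large $p$. Rejection sampling with $pQ$ trials per block therefore carries out the construction in polynomial size, with negligible error.

Now replace the LWE instances by uniform ones, one message at a time. By Assumption LWE, the total change in the acceptance probability is negligible. After all replacements, the targets are independent and uniform. By (7), the resulting matrix is within negligible total variation distance of $\mathbf X$. So the advantage is negligible.

*Property 2.* The new columns are generated from the columns outside $I\cup\{i\}$ and from independent randomness. All neighbors of $i$ lie outside $I$. Hence the conditional law of column $i$ is unchanged.

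*Property 3.* With probability $1-\mathrm{negl}(p)$, all noise terms satisfy $|e_t|\le k$. Suppose that this holds, and that $u\in\{-1,0,1\}^n$ is orthogonal to $\mathbf 1$ and to the columns in $I$.

Then $\sum_tu_tH_t\equiv0\pmod Q$ for every block, where $H_t$ is its value in row $t$. For a message $z$, the first $k$ coordinates of (8) give $\sum_tu_tA_t\equiv0$. The last coordinate then gives
$$u^Te+2nk\,u^Tz\equiv0\pmod Q.$$
The left side has absolute value at most $nk+2n^2k<Q$, so it equals zero. Thus $|u^Tz|\le1/2$. Since $u^Tz$ is an integer, it is zero. ∎

In the next two proofs, we use that an algorithm stopped after $p^C$ steps is a polynomial size circuit. So any polynomially bounded, efficiently computable function of its output has the same expectation under $\mathbf X$ and $\mathbf X_*$, up to a negligible error. The error is uniform in $(i,j,t_0)$, because the lemma applies to the worst choice for each $p$.

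### A.2 Proof of Theorem 1

(a) Fix $i$, and apply Lemma 3.1 with any $j$ and $t_0$. Condition on a binding design, and let
$$S(y)=\big(y^T\mathbf 1,\ (y^T\mathbf X_*^{(l)})_{l\in I}\big).$$
If $S(y)=S(y')$, Property 3 applies to $u=(y-y')/2$. It shows that $y$ and $y'$ have the same probability under the true coefficients. Hence $y$ is uniform given $S$ under the true coefficients. The same is clearly true under every $\beta$ supported on $I\cup\{0\}$.

Let $\sigma$ be a sign vector with $\sigma_l=1$ for $l\in I$, and let $\mathcal B$ be a set of possible outputs. Under the uniform conditional law, define
$$f(S)=\mathbb P(\sigma W^{(i)}\in\mathcal B\mid S)-\mathbb P(W^{(i)}\in\mathcal B\mid S),$$
where the product is coordinatewise. By Definition 2.1, $\mathbb E_\beta f(S)=0$ for every $\beta$ supported on $I\cup\{0\}$. Completeness gives $f\equiv0$.

Thus, under the true coefficients, $W^{(i)}$ has the sign-flip property outside $I$. It also has this property on $I$, where the true coefficients vanish. Composing the two invariances gives the sign-flip property on all coordinates.

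By (4) and $\rho_i\le p/a$, we have $\mathbb E\rho_i\le c_a+\mathrm{negl}(p)$ under $\mathbf X_*$. Property 1 then gives $\mathbb E[\rho_i1_{\mathcal H}]\le c_a+\mathrm{negl}(p)$ under $\mathbf X$.

If $\widehat E\ne\emptyset$, then $\kappa|\widehat E|\le\sum_iV_i^+(T_i)$. Together with (3), this yields
$$1\le\frac1\kappa\sum_i\rho_i\,\frac{a+V_i^-(T_i)}{|\widehat E|}\le\frac q{c_ap}\sum_i\rho_i.$$
Multiplying by $1_{\mathcal H}$ and taking expectations proves (a).

(b) Let $\mathcal K$ be the Markov kernel of the algorithm. Suppose that $\mathcal K(Y,\widetilde Y)>0$, and let $(Y',\widetilde Y')$ result from swapping column $j$ with its knockoff. For each model $P$ in Definition 2.2,
$$P^n(Y)\,\mathcal K(Y,\widetilde Y)=P^n(Y')\,\mathcal K(Y',\widetilde Y').$$
Hence $P^n(Y)/P^n(Y')$ does not depend on $P$. Varying one parameter at a time shows that $Y$ and $Y'$ have the same column sums and the same inner products between columns. So $u=(Y^{(j)}-\widetilde Y^{(j)})/2$ is orthogonal to $\mathbf 1$ and to all other columns of $Y$.

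On a binding design for $(i,j,t_0)$, this forces $u_{t_0}=0$. The event that the algorithm halts in time and changes entry $(t_0,j)$ therefore has negligible probability under $\mathbf X_*$, and hence under $\mathbf X$. A union bound over the entries proves (b). ∎

### A.3 Proof of Theorem 2

Apply Lemma 3.1 to $(i,j)$ and any row. Since $I$ avoids $i$ and $j$, the statistic $y^T\mathbf X_*^{(j)}$ is constant on each fiber of a binding design. So every $P_\beta$ is conditionally uniform on each fiber, whatever the value of $\beta_j$. Definition 2.3 gives $\mathbb E_\beta\phi\le\alpha$ on binding designs. Properties 1–3 now prove the first claim.

For the second claim, apply the lemma to the uniform distribution. In both $\mathbf X$ and $\mathbf X_*$, redraw column $i$ from $P_\beta$ given the other columns. A polynomial size circuit can do this with negligible error, so the two matrices remain indistinguishable. The same argument applies. ∎

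### A.4 Proof of Proposition 1

Condition on the columns other than $i$ and $j$. Then $y$ is uniform on $\{\pm1\}^n$. The products $\eta_t=y_t\mathbf X_t^{(j)}$ are i.i.d. with mean $\tanh\theta$, and they are independent of $(y,y')$.

Let $\mathcal D=\{t:y_t\ne y_t'\}$. A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points, and there are at most $(n+1)^p$ fibers. Therefore
$$\mathbb P(|\mathcal D|\le n/4)\le\sum_y2^{-n}\,\frac{2^ne^{-n/8}}{|\text{fiber of }y|}\le(n+1)^pe^{-n/8}.$$
Moreover, $(y-y')^T\mathbf X^{(j)}=2\sum_{t\in\mathcal D}\eta_t$. If $|\mathcal D|>n/4$, Hoeffding's inequality shows that this sum is nonpositive with probability at most $e^{-n\tanh^2(\theta)/8}$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Any function can be written as $f=f_0+x_i\partial_if$, where $f_0$ and $\partial_if$ do not depend on $x_i$. Since $\mathbb E[r_i\mid X_{-i}]=0$, it follows that $\mathbb E[r_if]=\mathbb E[r_i^2\partial_if]$. In particular,
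$$\Psi_{ij}=\mathbb E[r_i^2\partial_i\mu_j]=\mathbb E[r_j^2\partial_j\mu_i],\qquad\mathbb E[r_i\Delta_j]=\Psi_{ij}-\mathbb E[r_i^2\partial_i\hat\mu_j].$$
Expanding $R_i=r_i+\Delta_i$ gives
$$\mathbb E[R_iR_j]=\Psi_{ij}-\mathbb E[r_i^2\partial_i\hat\mu_j]-\mathbb E[r_j^2\partial_j\hat\mu_i]+\mathbb E[\Delta_i\Delta_j].$$
Also, $\mathbb E[R_i^2\partial_i\hat\mu_j]=\mathbb E[(r_i^2+\Delta_i^2)\partial_i\hat\mu_j]$, because $\Delta_i\partial_i\hat\mu_j$ does not depend on $x_i$. Adding the terms yields
$$\mathbb EU_{ij}-\Psi_{ij}=\mathbb E\big[\Delta_i\Delta_j+\Delta_i^2\partial_i\hat\mu_j+\Delta_j^2\partial_j\hat\mu_i\big].$$
The bias bound follows from $|\partial_i\hat\mu_j|\le1$ and $|\Delta_i\Delta_j|\le(\Delta_i^2+\Delta_j^2)/2$.

By the mean value theorem, $\partial_i\mu_j=J_{ij}\operatorname{sech}^2\zeta$ for some $\zeta$ whose absolute value is at most the width. Together with $\mathbb E[r_i^2\mid X_{-i}]=1-\mu_i^2\in(0,1]$, this proves the remaining claims. ∎

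### B.2 Proof of Lemma 4.2

First condition on $\mathbf X_1$ and $D$. Write $R=\Delta+\varepsilon$. The entries of $\varepsilon$ are independent and centered, and each lies in an interval of length two. Thus $\mathbb Ee^{s\varepsilon_t}\le e^{s^2/2}$. Since $\sum_{t'}\Pi_{tt'}^2=\Pi_{tt}\le h$,
$$\mathbb P(\|\Pi\varepsilon\|_\infty>\omega)\le2Ne^{-\tau}.\tag{9}$$

*Step 1: concentration of $V$.* Let $\Pi_0$ be $\Pi$ with its diagonal set to zero. Then $\|\Pi_0\|_{\rm op}\le1$ and $\|\Pi_0\|_F^2\le p$. With $V_0=\Delta^T\Pi_0\Delta$, we have
$$V-V_0=\varepsilon^T\Pi_0\varepsilon+2(\Pi_0\Delta)^T\varepsilon.$$
This expression is affine in each $\varepsilon_t$. Replacing the $\varepsilon_t$ by standard Gaussian variables, one at a time, can therefore only increase its moment generating function. Diagonalizing $\Pi_0$, which has trace zero, gives
$$\log\mathbb Ee^{s(V-V_0)}\le\frac{s^2(p+2\|\Delta\|^2)}{1-2|s|},\qquad|s|<\tfrac12.$$
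Hence each of the two inequalities
$$\pm(V-V_0)\le2\sqrt{(p+2\|\Delta\|^2)\tau}+2\tau\tag{10}$$
fails with probability at most $e^{-\tau}$.

*Step 2: from $\Pi\Delta$ to $\Delta$.* Suppose that $\|\Pi\varepsilon\|_\infty\le\omega$, that $\gamma>0$, and that $g$ solves (5). Put $f=\Pi\Delta+g$ and $M=\tanh\lambda+2\omega<1$. Then
$$\|\hat\mu+f\|_\infty\le M,\qquad D^T(f-\Delta)=0,\qquad\|f\|^2=\|\Pi\Delta\|^2+G.$$

On the set $\{v:\|\hat\mu+v\|_\infty<1\}$, define the convex function
$$\Phi(v)=\sum_t\int_0^{v_t}\big(\operatorname{artanh}(\hat\mu_t+s)-\operatorname{artanh}\hat\mu_t\big)\,ds.$$
Its gradient at $\Delta$ is $\operatorname{artanh}\mu-\operatorname{artanh}\hat\mu$, which lies in the column space of $D$. The gradient is thus orthogonal to $f-\Delta$, and convexity gives $\Phi(\Delta)\le\Phi(f)$. This is the information projection property of exponential families (Csiszár, 1975).

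The derivative of $\operatorname{artanh}$ is at least one everywhere, and at most $(1-M^2)^{-1}$ on $[-M,M]$. Consequently,
$$(1-M^2)\|\Delta\|^2\le\|\Pi\Delta\|^2+G.$$
Since $\|\Pi\Delta\|^2\le V_0+h\|\Delta\|^2$, we obtain $\gamma\|\Delta\|^2\le V_0+G$.

Now use the lower bound on $V$ from (10), together with $2\sqrt{2\tau}\,\|\Delta\|\le\gamma\|\Delta\|^2/2+4\tau/\gamma$ and $\gamma\le1$. This gives
$$\|\Delta\|^2\le\frac2\gamma\Big(V_++G+2\sqrt{p\tau}+\frac{6\tau}\gamma\Big).\tag{11}$$

*Step 3: from the sample to the population.* Condition only on $\mathbf X_1$. Then $\|\Delta\|^2$ is a sum of $N$ i.i.d. nonnegative variables with mean $\mathcal E_i$ and second moment at most $4\mathcal E_i$. By the lower tail bound for such sums, with probability at least $1-e^{-\tau}$,
$$\|\Delta\|^2\ge N\mathcal E_i-\sqrt{8N\mathcal E_i\tau}\ge\tfrac12N\mathcal E_i-4\tau.$$
Combined with (11), this gives $\mathcal E_i\le\widehat{\mathcal E}_i$. The total failure probability is at most $(2N+2)e^{-\tau}=q/(2p^2)$. ∎

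### B.3 Proof of Theorem 3

Condition on $\mathbf X_1$. By Lemma 4.2, the event $\mathcal A$ that all certificates are valid has probability at least $1-q/2$. By Hoeffding's inequality, the variables
$$\pi^*_{ij}=1\wedge2\exp\big(-N(\bar U_{ij}-\mathbb EU_{ij})^2/288\big)$$
satisfy $\mathbb P(\pi^*_{ij}\le x)\le x$ for every pair and every $x\ge0$.

Suppose that $\mathcal A$ holds and that $\bar U_{ij}J_{ij}\le0$. By Lemma 4.1, $|\bar U_{ij}-\Psi_{ij}|\ge|\bar U_{ij}|$, and so
$$|\bar U_{ij}-\mathbb EU_{ij}|\ge|\bar U_{ij}|-\tfrac32(\widehat{\mathcal E}_i+\widehat{\mathcal E}_j).$$
Hence $\pi^*_{ij}\le\pi_{ij}$.

Let $H_m=\sum_{l\le m}1/l$ and $\delta=q/(2mH_m)$. Every selected pair satisfies $\pi_{ij}\le\delta|\widehat E|$. On $\mathcal A$, the proportion in the theorem is therefore at most
$$\sum_{i<j}\frac{1\{\pi^*_{ij}\le\delta m\}}{\lceil\pi^*_{ij}/\delta\rceil}.$$
Each summand is a nonincreasing function of $\pi^*_{ij}$ whose integral over $(0,1]$ is $\delta H_m$. So the sum has expectation at most $q/2$. Adding $\mathbb P(\mathcal A^c)$ completes the proof. ∎

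## C Proofs for Section 5

### C.1 Proof of Theorem 4

We write $\lesssim$ for inequalities up to constants that depend only on $\lambda$. Since $\tau\lesssim\log(p/q)+\log N$, we can make $p\tau/N$ as small as we wish by taking $K$ large. Each of the following four steps fails with probability at most $1/p$.

*Step 1: the fitted regressions.* The loss for node $i$ is $\log\cosh\zeta-x_i\zeta$, where $\zeta=\beta^T(1,x_{-i})$. It is 2-Lipschitz in $\zeta$ and bounded by $2\lambda$ in absolute value.

The linear functions with $\|\beta\|_1\le\lambda$ have Rademacher complexity at most $\lambda\sqrt{2\log(2p)/N}$. By symmetrization, contraction and the bounded differences inequality, the empirical risk is uniformly within $O(\lambda\sqrt{\log p/N})$ of the risk, with probability at least $1-p^{-2}$.

The true coefficients are feasible, and by Pinsker's inequality the excess risk is at least $\mathcal E_i/2$. As in Wu et al. (2019), we conclude that
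$$\max_i\mathcal E_i\lesssim\sqrt{\log p/N}.$$

*Step 2: the leverages.* Let $\Sigma=\operatorname{Cov}(X)$ and $r=(r_1,\dots,r_p)$. For $v\in\mathbb R^p$,
$$\operatorname{Cov}(v^TX,v^Tr)=\sum_iv_i^2\,\mathbb Er_i^2\ge\|v\|^2\operatorname{sech}^2\lambda.$$
By Lemma 4.1, the rows of $\mathbb E[rr^T]$ have absolute sums at most $1+\lambda$. Hence $\operatorname{Var}(v^Tr)\le(1+\lambda)\|v\|^2$. The Cauchy–Schwarz inequality shows that all eigenvalues of $\Sigma$ are at least $\sigma_0=\operatorname{sech}^4\lambda/(1+\lambda)$.

Let $\bar x=(1,x)$ and $\Gamma=\mathbb E[\bar X\bar X^T]$. For every $x\in\{\pm1\}^p$,
$$\bar x^T\Gamma^{-1}\bar x=1+(x-\mathbb EX)^T\Sigma^{-1}(x-\mathbb EX)\le B:=1+4p/\sigma_0.$$
By the matrix Chernoff bound (Tropp, 2012), the Gram matrix of $[\mathbf 1,\mathbf X_2]$ dominates $N\Gamma/2$, except with probability $(p+1)e^{-N/(8B)}\le1/p$. All leverages of this design are then at most $2B/N$.

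Deleting a column cannot increase a leverage, so $h\lesssim p/N$ for every node. For large $K$, it follows that $\gamma\ge\frac12\operatorname{sech}^2\lambda$.

*Step 3: the certificates.* We use (9), the upper bound on $V$ from (10), and Bernstein's inequality in the form $\|\Delta\|^2\le2N\mathcal E_i+4\tau$. These hold for all nodes, except with probability $p(2N+2)e^{-\tau}\le1/p$.

The vector $g=\Delta-\Pi\Delta$ is then feasible in (5), because $\hat\mu+\Pi R+g=\mu+\Pi\varepsilon$ and $\|\mu\|_\infty\le\tanh\lambda$. Thus $G\le\|\Delta\|^2$. Since also $V_0\le\|\Delta\|^2$,
$$\widehat{\mathcal E}_i\lesssim\mathcal E_i+\frac{\sqrt{p\tau}+\tau}N\lesssim\sqrt{\frac{\log(p/q)}N}.$$

*Step 4: the edge statistics.* By Hoeffding's inequality, $|\bar U_{ij}-\mathbb EU_{ij}|\le\sqrt{864\log p/N}$ for all pairs. By Lemma 4.1 and Step 1, $|\bar U_{ij}-\Psi_{ij}|\lesssim\sqrt{\log p/N}$.

Now let $|J_{ij}|\ge K\sqrt{\log(p/q)/n}$, with $K$ large. Since $|\Psi_{ij}|\ge|J_{ij}|\operatorname{sech}^4\lambda$, the statistic $\bar U_{ij}$ has the sign of $J_{ij}$, and $\pi_{ij}\le q/(2mH_m)$. So the edge is selected. ∎

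### C.2 Proof of Theorem 5

(a) For one observation, the likelihood ratio of the model with edge $(i,j)$ against the uniform law is $1+x_ix_j\tanh\theta$. The functions $x_ix_j$ are orthonormal under the uniform law. The $\chi^2$ divergence of the mixture from the uniform law is therefore
$$\frac{(1+\tanh^2\theta)^n-1}m\le\frac pm\to0.$$
Under the uniform law, (1) states that $\mathbb P(\widehat E\ne\emptyset)\le q$. This proves (a).

(b) Write an observation as $(x,z)$, where $z$ contains the last $d=\lceil p/2\rceil$ coordinates. Under the true model $P$, the vector $z$ is uniform and independent of $x$. For $v\in\mathbb R^d$, define
$$P_v(x,z)=\frac1{c(v)}P(x,z)\exp\Big(-\tfrac12\big(\sqrt\theta\,\mathbf 1^Tx+v^Tz\big)^2\Big),$$
where $c(v)\in(0,1]$ is the normalizing constant. This is an Ising model in which every coupling between coordinates of $x$ is lowered by $\theta$. So no edge of $P$ is an edge of $P_v$.

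Give $v$ the prior whose density with respect to $\mathcal N(0,p^4I_d/d)$ is proportional to $c(v)^n$. We show that the resulting mixture of the laws $P_v^n$ is within $o(1)$ of $P^n$ in total variation.

Let $Z$ be the $n\times d$ matrix with rows $z_t$, and put $u_t=\sqrt\theta\,\mathbf 1^Tx_t$, $\Gamma=ZZ^T/d$ and $\epsilon=p^{-4}$. A Gaussian integral shows that the density of the mixture with respect to $P^n$ is proportional to
$$\Lambda=\det(\Gamma+\epsilon I_n)^{-1/2}\exp\big(-\tfrac\epsilon2u^T(\Gamma+\epsilon I_n)^{-1}u\big)\le p^{2n}.$$
All expectations below are under $P^n$.

Let $s_1,\dots,s_n$ be the singular values of $Z/\sqrt d$, and let $\mathcal G=\{\min_ls_l\ge1/2\}$. There is a universal $c_0>0$ such that $\mathbb P(\mathcal G^c)\le2e^{-c_0d}$ whenever $n\le c_0d$ (Vershynin, 2018, Theorem 4.6.1). If $c$ is small enough, it follows that $\mathbb E[\Lambda1_{\mathcal G^c}]\to0$.

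Define $\psi(s)=2s-\log s$ for $s\ge1/2$, and $\psi(s)=\psi(1/2)$ for $0\le s<1/2$. Let
$$F=\sum_l\psi(s_l)-2\sum_ls_l.$$
On $\mathcal G$, we have $e^F=\det(\Gamma)^{-1/2}$. Since $\|u\|^2\le\theta p^3$, we also have $\Lambda=(1+o(1))e^F$ uniformly on $\mathcal G$.

The function $\psi$ is convex, nondecreasing and 2-Lipschitz. Both terms in $F$ are therefore convex functions of $Z$, with Lipschitz constant $2\sqrt{n/d}$ in the Frobenius norm. By Talagrand's concentration inequality for convex Lipschitz functions of independent signs, $F-\mathbb EF$ is sub-Gaussian with variance proxy $O(n/d)=o(1)$. Hence $e^{F-\mathbb EF}\to1$ in $L^2$.

By Hadamard's inequality, $F\ge0$ on $\mathcal G$, so $\mathbb EF\ge-o(1)$. These facts together give $\Lambda e^{-\mathbb EF}\to1$ in $L^1$, which proves the claim about total variation.

Finally, with $E$ the edge set of $P$,
$$1\{\widehat E\ne\emptyset\}=\frac{|\widehat E\setminus E|}{|\widehat E|\vee1}+\frac{|\widehat E\cap E|}{|\widehat E|\vee1}.$$
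By (1), the first term has expectation at most $q$ under $P^n$. The second term has expectation at most $q$ under every $P_v^n$, and hence at most $q+o(1)$ under $P^n$. ∎
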